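# The Sample Complexity of Every Partial Ranking from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy pairwise comparisons an active learner needs to produce an arbitrary partial ranking. The learner receives a partial order on $m$ slots. It must fill the slots with items so that, with probability $1-\delta$, all required relations hold up to a tolerance $\epsilon$. Best item selection, best-$k$ selection and full ranking are three such targets, and we give tight bounds for every target. Each slot $v$ is assigned a number $k_v\in[1,m]$, computable in polynomial time. Under strong stochastic transitivity and the stochastic triangle inequality, the sample complexity is $\Theta(\epsilon^{-2}\sum_v\log(k_v/\delta))$, with universal constants. The same formula settles partial order production in the classical model of independently flipped comparisons. Under the Bradley-Terry-Luce and Thurstone models with bounded scores, the answer is instead $\Theta(\epsilon^{-2}\max_k|\{v:k_v\ge k\}|\log(k/\delta))$. One algorithm attains both bounds. These parametric models therefore save at most a factor of order $\log\log m$, and for some targets they save that much.

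## 1 Introduction

### 1.1 Background and Motivation

A system that ranks items from pairwise comparisons seldom needs the full order. It may need a shortlist, several nested shortlists, a division into teams each led by its strongest member, or a priority queue. Each request is a partial order on a set of slots, to be filled with items.

Without noise, this problem is called *partial order production*, and its complexity is known for every target. Yao (1989) showed that it is governed by the logarithm of the fraction of arrangements that are acceptable, plus a linear term.

With noise, targets have been treated one at a time. For $n$ items, tolerance $\epsilon$ and error probability $\delta$, Ren, Liu and Shroff (2020) proved that probably approximately correct (PAC) best-$k$ selection costs $\Theta(n\epsilon^{-2}\log(k/\delta))$ comparisons. Counting acceptable arrangements does not explain the factor $\log k$, since noiseless selection has linear cost for every $k$. Some other property of the target must determine the price of noise.

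This paper identifies that property. Every slot of every target has its own value of $k$, and these values determine the sample complexity.

### 1.2 Problem Formulation and Notations

There are $n$ items, forming the set $[n]$. The learner adaptively chooses pairs to compare. Outcomes are independent, and $i$ beats $j$ with a fixed unknown probability $p_{i,j}=1-p_{j,i}$. We set $p_{i,i}=1/2$ and $\Delta_{i,j}=|p_{i,j}-1/2|$. Logarithms are natural. As in Ren et al. (2020), we make two structural assumptions.

**A1) Strong stochastic transitivity (SST).** There is a strict total order $\succ$ such that $i\succ j$ implies $p_{i,j}>1/2$, and $i\succ j\succ l$ implies $p_{i,l}\ge\max\{p_{i,j},p_{j,l}\}$.

**A2) Stochastic triangle inequality (STI).** All items satisfy $\Delta_{i,l}\le\Delta_{i,j}+\Delta_{j,l}$.

Three standard models satisfy both. In the *equal-noise model with gap $\gamma$*, $p_{i,j}=1/2+\gamma$ whenever $i\succ j$. In the other two, items have distinct scores $\theta_i$, and $p_{i,j}=F(\theta_i-\theta_j)$. The *Bradley-Terry-Luce (BTL) model* uses $F(t)=1/(1+e^{-t})$. *Thurstone's model* uses the distribution function of a centered Gaussian with variance 2.

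**Definition 1 (Targets and placements).** A *target* is a strict partial order $>$ on a set $V$ of $m\le n$ slots. We write $u\sim v$ if $u>v$ or $v>u$. Unconstrained slots can be dropped, so we assume that every slot is comparable to another. A *placement* is an injection $\sigma:V\to[n]$. It is *$\epsilon$-valid* if $p_{\sigma(u),\sigma(v)}\ge1/2-\epsilon$ for all $u>v$.

**Problem 1 (PAC partial ranking).** Given a target, $\epsilon\in(0,1/2)$ and $\delta\in(0,1/4]$, return an $\epsilon$-valid placement with probability at least $1-\delta$.

The *sample complexity* over a class of instances is the least worst-case expected number of comparisons among algorithms that solve Problem 1 on the whole class. Best-$k$ selection is the target with $k$ slots above $n-k$ others. A $0$-valid placement is an exactly correct one.

**Definition 2 (Rival maps).** A *rival map* is a function $\phi:V\to V$ with $\phi(v)\sim v$ for all $v$. The *load* of slot $u$ is $d(u)=|\phi^{-1}(u)|$. The map is *balanced* if $d(\phi(v))\le d(u)+1$ whenever $u\sim v$. Define
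$$k_v=\frac{m}{d(\phi(v))},\qquad f(k)=|\{v:k_v\ge k\}|,$$
$$\Phi=\sum_{v\in V}\log\frac{k_v}{\delta},\qquad \Psi=\max_{k\in[1,m]}f(k)\log\frac k\delta .$$

A balanced map is easy to compute. Redirecting a slot that violates the condition decreases $\sum_ud(u)^2$, so at most $m^2$ redirections are needed.

Let $H=\sum_u\frac{d(u)}m\log\frac m{d(u)}$ be the entropy of the rival of a uniformly random slot. Then
$$m\log\delta^{-1}\le\Psi\le\Phi=m(H+\log\delta^{-1}).$$

### 1.3 Main Contributions

Fix any target and any balanced rival map, and let $\epsilon\le1/20$.

Under SST and STI, we prove that the sample complexity is $\Theta(\epsilon^{-2}\Phi)$. In the equal-noise model with gap $\gamma\le1/4$, an exactly correct placement costs $\Theta(\gamma^{-2}\Phi)$. This is the noisy counterpart of Yao's theorem. The constants depend neither on the target nor on $n$, so even an unlimited supply of spare items saves only a constant factor.

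Under the BTL and Thurstone models with scores in $[0,1]$, we prove that the sample complexity is $\Theta(\epsilon^{-2}\Psi)$. A single algorithm attains both PAC bounds without being told the model. The largest possible ratio $\Phi/\Psi$ has order $\log\log m$.

## 2 Related Works

Partial order production was posed by Schönhage (1976). Let $e$ be the number of linear extensions of the target. Yao (1989) proved a conjecture of Saks that $O(\log(m!/e)+m)$ noiseless comparisons suffice, which is optimal. Cardinal et al. (2010) gave a polynomial-time algorithm that first refines the target into ordered tiers. Their graph entropy differs from our $H$, and Section 5 shows that refinement into tiers can lose a factor $\log m$ under noise.

In the equal-noise model, Feige et al. (1994) found the order of the complexity of maximum finding, selection and sorting. Gu and Xu (2023) found the leading constant for sorting. Gu, Li and Xu (2025) observed that research on noisy queries has mostly treated individual problems, and proved a general lower bound for Boolean functions of linear influence. To our knowledge, no characterization was known for general partial orders, even with constant $\gamma$ and $\delta$.

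Under SST and STI, tight PAC bounds are known for the best item (Falahatgar et al., 2017), full ranking (Falahatgar et al., 2018) and the best $k$ items (Ren et al., 2020). The last paper is our starting point, and we use the last two algorithms as subroutines. Ren et al. derive their PAC lower bound from bandit bounds, including that of Kalyanakrishnan et al. (2012), through BTL instances with bounded scores. Our results show that such instances cannot give the tight bound for all targets.

Instance-dependent bounds form a separate line of work; see Goldberger and Rudi (2026) for exact best-$k$ identification. Heckel et al. (2019) treat tiers defined by Borda scores, and show that parametric assumptions gain at most logarithmic factors there. For best-$k$ bandits, Chen, Li and Qiao (2017) have a sum over scales in their upper bound and a maximum in their lower bound. In our setting, the sum and the maximum are each tight for a different class.

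Our proofs use several familiar ideas. Adding up the errors caused by single-coordinate changes appears in non-adaptive lower bounds (Reischuk and Schmeltz, 1991). Change of measure and symmetrization are standard for bandits (Kaufmann et al., 2016; Simchowitz et al., 2017). Balanced rival maps are locally optimal semi-matchings (Harvey et al., 2006). Choosing pivots from a subsample goes back to Floyd and Rivest (1975).

## 3 Partial Ranking under SST and STI

### 3.1 Lower Bound

Suppose that a learner returns a correct placement. Moving the item in slot $v$ past the item in slot $\phi(v)$ makes the placement wrong, so the learner needs evidence against each such move. The risks of these moves add up, because at most two items can repair a wrong placement by moving alone.

The learner can make a move unlikely in advance by putting an extremely good or bad item in the rival slot. However, it can find only a limited number of extreme items, and it must share them among all rivals. The entropy $H$ measures the cost of this sharing. All proofs are in the supplementary material.

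**Theorem 3 (Lower bound for partial ranking).** *Fix a target, any rival map, $n\ge m$, $\delta\in(0,1/4]$ and $\gamma\in(0,1/4]$. Suppose that an algorithm returns a $0$-valid placement with probability at least $1-\delta$ on every equal-noise instance with gap $\gamma$. Then it makes $\Omega(\gamma^{-2}\Phi)$ comparisons in expectation on some such instance. Consequently, for $\epsilon\le1/8$, Problem 1 has sample complexity $\Omega(\epsilon^{-2}\Phi)$ under SST and STI.*

### 3.2 Upper Bound and the Algorithm

For $a\ge0$, write $i\succeq_aj$ if $p_{i,j}\ge1/2-a$. An *$a$-ranking* is a list in which $i\succeq_aj$ whenever $i$ precedes $j$. We use two published results, both valid under SST and STI for $\alpha,\eta\in(0,1/2)$.

**Fact A (Ren et al., 2020).** For $1\le k\le|S|/2$, Tournament-$k$-Selection $\mathrm{TKS}(S,k,\alpha,\eta)$ returns $k$ items of $S$ using $O(|S|\alpha^{-2}\log(k/\eta))$ comparisons in expectation. With probability at least $1-\eta$, $i\succeq_\alpha j$ for every returned $i$ and every $j\in S$ that is not returned.

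**Fact B (Falahatgar et al., 2018).** There is an algorithm that, with probability at least $1-1/r$, finds an $\alpha$-ranking of $r$ items within $O(r\alpha^{-2}\log r)$ comparisons.

When $|S|<2k$, we let TKS return all of $S$ without making comparisons.

#### 3.2.1 Step One: Median-Rank

We first extend Fact B to every confidence level. Median-Rank (MR) runs that algorithm several times and sorts the items by their median positions. Small sets are handled by comparing all pairs.

**Lemma 4 (Theoretical performance of MR).** *For a set $R$ of $r$ items, $\mathrm{MR}(R,\alpha,\eta)$ uses $O(r\alpha^{-2}\log(r/\eta))$ comparisons and returns a $2\alpha$-ranking with probability at least $1-\eta$.*

#### 3.2.2 Step Two: Guard-and-Rank

Fix a balanced rival map and suppose $m\ge64$. For $j\ge0$, let $K_j=2^{2^j}$ and $s_j=2K_j$. Let $J$ be the largest index with $K_J\le m^{1/4}$. Define the heavily loaded slots by
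$$D_j=\{u:d(u)\ge m/s_j\}.$$
For $0\le j\le J$, let $V_j$ consist of the slots $v\notin D_J$ for which $j$ is the least index with $k_v\le K_j$.

**Lemma 5 (Structure of a target).**

*(i) $|D_j|\le s_j$, and every slot comparable to a slot of $V_0\cup\dots\cup V_j$ lies in $D_j$.*

*(ii) $\sum_j|V_j|\log(s_j/\delta)\le2\Phi$, and $\big(\sum_{l\ge j}|V_l|\big)\log(s_j/\delta)\le2\Psi$ for each $j$.*

*(iii) Every set $V'$ with $D_J\subseteq V'\subseteq V$ has a linear extension, listed from high to low, with the following property. For all $j$, every slot above a slot of $V_j$ is among the first $s_j$, and every slot below a slot of $V_j$ is among the last $s_j$.*

Thus an item can safely occupy a slot of $V_j$ once we have set aside $s_j$ items that are at least roughly as good, and $s_j$ that are at least roughly as bad.

Given disjoint batches of items $F_0,\dots,F_J$, call a set $E$ an *$a$-guard* if, for every $j$ and every $i\in F_j\setminus E$, at least $s_j$ items $g\in E$ satisfy $g\succeq_ai$. The *basic guard* is
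$$E=\bigcup_{j=0}^J\mathrm{TKS}(F_j,s_j,\alpha,\eta/s_j).$$

**Algorithm 1: Guard-and-Rank (GR)**

1. Set $\alpha=\epsilon/7$ and $\eta=\delta/9$. Choose any set $X$ of $m$ items.
2. If $m<64$, place the list $\mathrm{MR}(X,\alpha,\eta)$ along any linear extension and return.
3. Choose disjoint batches $F_j\subseteq X$ with $|F_j|=|V_j|$.
4. Compute the basic guard $E^+$. Compute $E^-$ in the same way, with all comparison outcomes reversed.
5. For each $j$, put the items of $F_j\setminus(E^+\cup E^-)$ into distinct slots of $V_j$.
6. Let $R$ be the remaining items of $X$, and $V'$ the remaining slots. Place the list $\mathrm{MR}(R,\alpha,\eta)$ along the linear extension of Lemma 5(iii).

**Theorem 6 (Theoretical performance of GR).** *Under SST and STI, GR solves Problem 1 for every target using $O(\epsilon^{-2}\Phi)$ comparisons in expectation.*

**Remark.** i) Theorems 3 and 6 match up to a universal constant. In particular, all balanced maps give the same $\Phi$ up to a constant factor. ii) In the equal-noise model, GR with $\epsilon=\gamma/2$ returns an exactly correct placement with probability at least $1-\delta$. iii) For constant $\epsilon$ and $\delta$, a family of targets has linear sample complexity exactly when its entropies $H$ are bounded.

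## 4 Partial Ranking under Parametric Models

### 4.1 Lower Bound

An equal-noise instance is hard for all values of $k_v$ at once, since neighboring items and distant items have the same gap. In a score model, the gaps between successive items accumulate. We can still make the problem hard at any one chosen value of $k$.

**Theorem 7 (Lower bound under the BTL and Thurstone models).** *Fix a target, any rival map, $n\ge m$, $\delta\le1/4$ and $\epsilon\le1/20$. Under either model with scores in $[0,1]$, Problem 1 has sample complexity $\Omega(\epsilon^{-2}\Psi)$.*

### 4.2 Upper Bound and the Algorithm

The upper bound needs only one property of these models beyond SST and STI.

**A3) $\lambda$-accumulation.** Every chain $i_0\succ i_1\succ\dots\succ i_t$ satisfies $\Delta_{i_0,i_t}\ge\lambda\sum_{h=1}^t\Delta_{i_{h-1},i_h}$.

Both models have $1/6\le F'\le1/3$ on $[-1,1]$, so scores in $[0,1]$ give $\lambda=1/2$. Any other bounded score range gives some $\lambda>0$.

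We replace the basic guard by a cheaper construction. For each level $j$, a subsample supplies an anchor $z_j$ that few items clearly beat. Levels with nearly equal anchors form a group, and they share the union bound of the group's first level. If $t$ further groups follow, the anchor is ahead of almost all items by order $t\alpha$, so a short test clears them.

Let $\mathrm{Est}(i,l,r,\eta)$ be the fraction of wins of $i$ in $\lceil\log(2/\eta)/(2r^2)\rceil$ fresh comparisons with $l$, or $1/2$ if $i=l$. By Hoeffding's inequality, it is within $r$ of $p_{i,l}$ with probability at least $1-\eta$. We then call it *accurate*.

**Subroutine 2: Screened-Guard (SG)**

1. For $j=0,\dots,J$, draw a uniformly random $X_j\subseteq X$ of size $\lceil m/s_j\rceil$. Set $G_j=\mathrm{TKS}(X_j,s_j,\alpha,\eta/s_j)$ and $\{z_j\}=\mathrm{TKS}(X_j\setminus G_j,1,\alpha,\eta/s_j)$.
2. Set $\ell(0)=0$. For $j=1,\dots,J$, set $\ell(j)=j$ if $\mathrm{Est}(z_{\ell(j-1)},z_j,\alpha,\eta/s_j)>1/2+2\alpha$, and set $\ell(j)=\ell(j-1)$ otherwise. Call $j$ a *leader* if $\ell(j)=j$. Let $t_j$ be the number of leaders greater than $j$.
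3. Set $\eta_j=\eta\,2^{-j}s_{\ell(j)}^{-3}$. Test each $i\in F_j$ first with $r=(1+t_j)^{2/3}\alpha$ and then, unless it has been cleared, with $r=\alpha$. A test *clears* $i$ if $\mathrm{Est}(i,z_j,r,\eta_j)+r\le1/2+3\alpha$.
4. Let $F'_j$ be the uncleared items of $F_j$, and set $G'_j=\mathrm{TKS}(F'_j,s_j,\alpha,\eta/s_j)$.
5. Return $\bigcup_j(G_j\cup G'_j)$.

Let GR-SG denote GR with both guards computed by SG. It does not use $\lambda$ or $F$.

**Theorem 8 (Theoretical performance of GR-SG).** *Under SST and STI, GR-SG solves Problem 1 using $O(\epsilon^{-2}\Phi)$ comparisons in expectation. If A3 also holds, it uses $O_\lambda(\epsilon^{-2}\Psi)$ comparisons in expectation, where the constant depends only on $\lambda$.*

Theorems 7 and 8 match. The next statement compares the two tight rates.

**Proposition 9 (Value of the parametric assumption).** *Every rival map satisfies*
$$\Phi\le\Psi\Big(1+\log\Big(1+\frac{\log m}{\log\delta^{-1}}\Big)\Big).$$
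*For $\delta=1/4$, there are arbitrarily large targets whose balanced maps have $\Psi=\Theta(m)$ and $\Phi=\Theta(m\log\log m)$.*

## 5 Examples

**Tiers.** Suppose that the slots form ordered tiers, with $k\ge1$ slots outside the largest tier. This includes best-$k$ selection for $k\le m/2$, sorted or unsorted, and full ranking. Each slot is comparable to at least $k$ others, one of which has load at most $m/k$. Balance therefore gives $k_v\ge k/2$.

For the other direction, take a distribution that gives mass at least $1/(2k)$ to each slot outside the largest tier, and at least $1/(2m)$ to every slot. Gibbs' inequality gives
$$mH\le(m-k)\log(2k)+k\log(2m)\le m\log(2k)+m.$$
Hence $\Phi$ and $\Psi$ are both $\Theta(m\log(k/\delta))$, which recovers the known rates.

**Sparse targets.** Suppose that the Hasse diagram has bounded degree. Choosing rivals along its edges gives $k_v=\Omega(m)$, so the cost is $\Theta(m\epsilon^{-2}\log(m/\delta))$. Building a binary heap, or just forming $m/2$ correctly ordered pairs, is thus as hard as full ranking. Both tasks have linear cost without noise.

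**Teams.** Suppose that the learner must form teams of sizes $m_1,\dots,m_g\ge2$, each with a captain placed above its other members. Captains have $k_v=m$, and the other members of team $h$ have $k_v=m/(m_h-1)$. Under SST and STI, the cost is
$$\Theta\Big(\epsilon^{-2}\sum_hm_h\log\frac{m}{m_h\delta}\Big).$$

**Failure of refinement into tiers.** Take one team of size $m-\sqrt m$ and a separate chain of length $\sqrt m$. For constant $\delta$, we have $\Phi=O(m)$. Every refinement into tiers has at least $\sqrt m-1$ slots outside its largest tier, and so has $\Phi=\Omega(m\log m)$.

## 6 Conclusion

This paper determined the minimax sample complexity of every partial ranking up to constant factors. Under SST and STI it is $\epsilon^{-2}\Phi$, and under the BTL and Thurstone models with scores in $[0,1]$ it is $\epsilon^{-2}\Psi$. Both quantities come from one load-balancing problem on the target. Leading constants and instance-dependent bounds for general targets remain open.

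# Supplementary Material

## A Proofs

### A.1 Tools for the Lower Bounds

Fix $\gamma\in(0,1/4]$, $\epsilon\ge0$ and $\delta\in(0,1/4]$. A *kernel* is a measurable function $W:[0,1]^2\to[1/2-\gamma,1/2+\gamma]$ with $W(y,y')+W(y',y)=1$. Each $x\in[0,1]^n$ defines the instance $p_{i,j}=W(x_i,x_j)$.

We say that an algorithm *handles $W$ at cost $T<\infty$* if, for every $x$ with distinct coordinates, it makes at most $T$ comparisons in expectation and its output $\sigma$ is $\epsilon$-valid with probability at least $1-\delta$. Fix such an algorithm. We use the following notation.

- $\mathbb P_x$ and $\mathbb E_x$ refer to instance $x$, while $\mathbb P$ and $\mathbb E$ also average over uniform $x$.
- $\tau$ is the number of comparisons, and $\tau_i$ is the number involving item $i$. Thus $\sum_i\tau_i=2\tau$.
- $\beta=22\gamma^2$ and $b=\beta T$.
- $x^{i,y}$ is $x$ with coordinate $i$ replaced by $y$.

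Let $\Lambda_i(y)$ be the likelihood ratio of the completed run under $x^{i,y}$ relative to $x$. For almost every $x$, the algorithm stops almost surely on both instances. All outcomes have positive probability, so $\mathbb E_{x^{i,y}}[Y]=\mathbb E_x[\Lambda_i(y)Y]$ for every nonnegative function $Y$ of the run.

We also need a second likelihood ratio. Suppose that a comparison has outcome law $q$ under $x$ and $q'$ under $x^{i,y}$. Define a third law on its outcomes $o\in\{0,1\}$ by $q''(o)=q(o)^2/(Zq'(o))$, where
$$Z=1+\frac{(q(1)-q'(1))^2}{q'(0)q'(1)}\le1+\frac{64\gamma^2}3\le e^\beta .$$
Direct calculation gives $\mathrm{KL}(q\|q')+\mathrm{KL}(q\|q'')=\log Z$. Also $Z=1$ unless the comparison involves $i$. Let $M_i(y)$ be the product of $q''(o)/q(o)$ over the run. Each comparison contributes the factor $1/Z$ to $\Lambda_i(y)M_i(y)$, so
$$\Lambda_i(y)M_i(y)\ge e^{-\beta\tau_i}.\tag{1}$$

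Let $\psi(t)=t-1-\log t\ge0$. Part (iii) of the next lemma limits how many extreme items the learner can find, however large $n$ is.

**Lemma 10.** *Fix $y$. Let $L_i=\Lambda_i(y)$ for all $i$, or $L_i=M_i(y)$ for all $i$. Fix weights $c_v\in[0,c]$, and let $C=2\sum_vc_v+4cb$. Then:*

*(i) $\mathbb E\sum_i\psi(L_i)\le2b$;*

*(ii) $\mathbb E\sum_vc_vL_{\sigma(v)}\le C$;*

*(iii) $\mathbb E\sum_vc_v\,g(x_{\sigma(v)})\le C\int_0^1g$ for every measurable $g\ge0$.*

**Proof.** (i) $L_i$ is a stopped nonnegative martingale started at 1, so $\mathbb E_xL_i\le1$. The increments of $-\log L_i$ are bounded. Their conditional mean is at most $\beta$ for comparisons involving $i$, and they vanish for other comparisons. Optional stopping gives $\mathbb E_x[-\log L_i]\le\beta\,\mathbb E_x\tau_i$. Summing over $i$ proves (i).

(ii) Since $\log t\le2(\sqrt t-1)$, we have $(\sqrt t-1)^2\le\psi(t)$. Hence $t\le2+2(\sqrt t-1)^2\le2+2\psi(t)$. As $\sigma$ is injective,
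$$\sum_vc_vL_{\sigma(v)}\le2\sum_vc_v+2c\sum_i\psi(L_i),$$
and (i) applies.

(iii) Let $Y_i$ be the weight of the slot holding item $i$, or 0 if $i$ is unused. If $x$ and $y$ are independent and uniform, then $x^{i,y}$ is uniform. Therefore
$$\mathbb E[Y_i\,g(x_i)]=\iint g(y)\,\mathbb E_{x^{i,y}}[Y_i]\,dx\,dy=\int g(y)\,\mathbb E[Y_i\Lambda_i(y)]\,dy.$$
Sum over $i$ and apply (ii). ∎

Let $\mathcal C$ be the event that $\sigma$ is $\epsilon$-valid for $x$. Let $B_v$ be the set of $y$ for which $\sigma$ is not $\epsilon$-valid for $x^{\sigma(v),y}$. Define
$$Q_v=\int_{B_v}\Lambda_{\sigma(v)}(y)\,dy,\qquad Q=\sum_vQ_v .$$

**Lemma 11.** $\mathbb E[Q\,\mathbf 1_{\mathcal C}]\le2\delta$.

**Proof.** Moving an unused item does not affect validity. By change of measure, the expectation therefore equals
$$\sum_i\iint\mathbb P_{x^{i,y}}\{\sigma\text{ is valid for }x\text{ but not for }x^{i,y}\}\,dx\,dy.$$
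Exchanging the variables $x_i$ and $y$ in the $i$-th term turns this into
$$\sum_i\iint\mathbb P_x\{\sigma\text{ is valid for }x^{i,y}\text{ but not for }x\}\,dx\,dy.$$
If $\sigma$ is invalid for $x$, fix one violated relation. It remains violated in $x^{i,y}$ unless $i$ is one of its two items. Hence the sum is at most $2\mathbb P(\mathcal C^c)\le2\delta$. ∎

For $\rho\in(0,1/3]$, call $[0,\rho)$, $[\rho,1-\rho]$ and $(1-\rho,1]$ zones 0, 1 and 2. A kernel is *$\rho$-separated* if $W(y,y')>1/2+\epsilon$ whenever $y$ lies in a higher zone than $y'$.

**Lemma 12.** *Suppose that, for every $\rho\in(0,1/3]$, the algorithm handles some $\rho$-separated kernel, always with the same $\gamma$ and $T$. Then $b=\Omega(\Psi)$.*

**Proof.** **Step 1** shows that $b\ge1/72$. Take $\rho=1/3$. Let $\mathbb P_0$ be the law under which $x$ is uniform but all comparisons are fair coins. Fix slots $u>v$. Under $\mathbb P_0$ the run is independent of $x$. Hence, if the algorithm stops, $\sigma(v)$ lies in a higher zone than $\sigma(u)$ with probability $1/3$.

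The event of stopping with a valid placement thus has probability at most $2/3$ under $\mathbb P_0$, and at least $3/4$ under $\mathbb P$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le4\gamma^2T\le b$. Pinsker's inequality now gives $b\ge2(1/12)^2$.

**Step 2** proves an inequality for each $k\in[1,m]$ with $f=f(k)\ge1$. Let $U=\{v:k_v\ge k\}$ and $c_u=|\phi^{-1}(u)\cap U|$. These weights sum to $f$ and are at most $m/k$. Set
$$C=2f+4bm/k,\qquad\rho=\frac f{32C}\le\frac1{64},$$
and use a $\rho$-separated kernel.

Call $v\in U$ *exposed* if $x_{\sigma(\phi(v))}$ lies in zone 1. By Lemma 10(iii), the expected number of unexposed slots of $U$ is at most $2\rho C=f/16$.

For each slot $v$, let $\Gamma_v$ be $\rho^{-1}$ times the integral of $\psi(\Lambda_{\sigma(v)}(y))$ over zones 0 and 2. Lemma 10(i) gives $\mathbb E\sum_v\Gamma_v\le4b$.

If $v$ is exposed, then $B_v$ contains zone 2 when $\phi(v)>v$, and zone 0 otherwise. Jensen's inequality on that zone, together with $\log t\ge-1-\psi(t)$, gives $Q_v\ge\rho e^{-1-\Gamma_v}$.

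By Markov's inequality and Lemma 11, the following hold together with probability at least $1-\delta-3/8>0$:

- $\mathcal C$ occurs and $Q\le16\delta$;
- $\sum_v\Gamma_v\le32b$;
- at least $f/2$ slots are exposed.

On this event, convexity gives $16\delta\ge(f\rho/2)\,e^{-1-64b/f}$. Substituting $\rho$, we obtain
$$\frac k\delta\le2^{14}\Big(\frac kf+\frac{bm}{f^2}\Big)e^{64b/f}.\tag{2}$$

**Step 3** concludes. Take $k=1$, so that $f=m$. Step 1 and (2) give $4\le2^{14}\cdot73\,(b/m)\,e^{64b/m}$. Hence $b\ge c_0m$ for a universal constant $c_0\in(0,1]$.

For general $k$, put $r=b/f\ge c_0$. Since $k\le m\le b/c_0$, the right side of (2) is at most $2^{14}c_0^{-1}(r+r^2)e^{64r}$. Its logarithm is $O(r)$ for $r\ge c_0$. Thus $f\log(k/\delta)=O(b)$ for every $k$. ∎

### A.2 Proof of Theorem 3

Let $T$ be the worst-case expected cost, which we may assume finite. Apply Section A.1 with $\epsilon=0$ and $W(y,y')=1/2+\gamma\,\mathrm{sign}(y-y')$. This kernel is $\rho$-separated for every $\rho$, so Lemma 12 gives $b=\Omega(m)$.

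**Step 1** introduces a weight that favors extreme positions. Let
$$N=2m+4b,\qquad t(y)=N\min\{y,1-y\},\qquad w(y)=\min\{t(y)^{-1/2},\,t(y)^{-3/2}\}.$$
Then $\int_0^1w\le8/N$. Define
$$w_u=w(x_{\sigma(u)}),\qquad S=\sum_uw_u,\qquad A_v=\int_0^1w(y)M_{\sigma(v)}(y)\,dy,\qquad A=\sum_vA_v.$$
Lemma 10 with all weights equal to 1 gives $\mathbb ES\le8$ and $\mathbb EA\le8$.

**Step 2** bounds the risk of one slot. Fix $v$, and put $u=\phi(v)$ and $t=t(x_{\sigma(u)})$. Let $I=(1-t/N,1)$ if $u>v$, and $I=(0,t/N)$ otherwise. Moving item $\sigma(v)$ into $I$ violates the relation between $u$ and $v$, so $I\subseteq B_v$. Also $w\ge w_u$ on $I$. By the Cauchy-Schwarz inequality and (1),
$$Q_vA_v\ge\Big(\int_I\sqrt{\Lambda_{\sigma(v)}(y)M_{\sigma(v)}(y)w(y)}\,dy\Big)^2\ge e^{-\beta\tau_{\sigma(v)}}N^{-2}t^2w_u .$$
The quantity $t^2w_u$ equals $w_u^{-1/3}$ if $t\ge1$, and $w_u^{-3}$ if $t<1$. Since $w_u\le S$, both are at least $(S/w_u)^{1/3}(1+S)^{-3}$. Hence
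$$Q_vA_v\ge\frac{e^{-\beta\tau_{\sigma(v)}}}{N^2(1+S)^3}\Big(\frac S{w_{\phi(v)}}\Big)^{1/3}.\tag{3}$$

**Step 3** combines the slots. The numbers $w_u/S$ form a probability distribution on $V$. Gibbs' inequality therefore gives
$$\frac1m\sum_v\log\frac S{w_{\phi(v)}}=\sum_u\frac{d(u)}m\log\frac S{w_u}\ge H .$$
Take the geometric mean of (3) over $v$, and apply the AM-GM inequality to the $Q_v$ and to the $A_v$. Almost surely,
$$\frac Qm\cdot\frac Am\ge\frac{e^{H/3-2\beta\tau/m}}{N^2(1+S)^3}.$$

By Markov's inequality and Lemma 11, with probability at least $1-\delta-4/8>0$, the event $\mathcal C$ occurs and
$$Q\le16\delta,\qquad A\le64,\qquad S\le64,\qquad\tau\le8T.$$
It follows that
$$\frac{e^{H/3}}\delta\le1024\cdot65^3\,(N/m)^2\,e^{16b/m}.$$
We have $\log(1024\cdot65^3)<20$ and $2\log(N/m)\le N/m=2+4b/m$. Thus
$$H/3+\log\delta^{-1}\le22+20b/m.$$
Multiplying by $m$ gives $\Phi/3\le22m+20b=O(b)$, which proves $T=\Omega(\gamma^{-2}\Phi)$.

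For the last claim, take $\gamma=2\epsilon$. These instances satisfy SST and STI, and every $\epsilon$-valid placement on them is $0$-valid. ∎

### A.3 Proof of Lemma 4

We first record that tolerances add. For $a,a'\ge0$,
$$i\succeq_aj\ \text{ and }\ j\succeq_{a'}l\quad\Longrightarrow\quad i\succeq_{a+a'}l.\tag{4}$$
Only the case $l\succ i$ needs proof. If $j=l$ or $j\succ l$, SST gives $\Delta_{l,i}\le\Delta_{j,i}\le a$. If $j=i$ or $i\succ j$, it gives $\Delta_{l,i}\le\Delta_{l,j}\le a'$. Otherwise $l\succ j\succ i$, and STI gives $\Delta_{l,i}\le a+a'$.

For $r<16$, MR estimates all pairs to within $\alpha/2$, with total failure probability $\eta$. It returns an order, if one exists, that puts $i$ before $j$ whenever the estimate of $p_{i,j}$ exceeds $1/2+\alpha/2$. With accurate estimates, these constraints agree with $\succ$ and include every pair with $p_{i,j}>1/2+\alpha$. The result is then an $\alpha$-ranking.

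For $r\ge16$, let $h$ be the least odd integer with $h\ge4\log(1/\eta)/\log r$. MR makes $h$ independent runs of Fact B, replacing any run that exceeds its budget by an arbitrary list. The cost is as claimed. A majority of the runs fail with probability at most $2^hr^{-h/2}\le r^{-h/4}\le\eta$.

Let $a_i$ count the items $l\in R$ with $p_{l,i}>1/2+\alpha$, and let $b_i$ count those with $p_{i,l}>1/2+\alpha$. In every $\alpha$-ranking, the position of $i$ lies in $[1+a_i,\,r-b_i]$. If a majority of the runs succeed, its median position lies there too.

Suppose $p_{i,j}>1/2+2\alpha$. By (4), no item $l$ satisfies $j\succeq_\alpha l\succeq_\alpha i$. Hence $a_j+b_i\ge r$, so the median position of $i$ is smaller than that of $j$. Sorting by median positions thus gives a $2\alpha$-ranking. ∎

### A.4 Proof of Lemma 5

(i) The loads sum to $m$, so $|D_j|\le s_j$. If $k_v\le K_j$ and $u\sim v$, balance gives $d(u)\ge m/K_j-1\ge m/s_j$.

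(ii) Put $K_{-1}=1$. Every $v\in V_l$ with $l\ge j$ has $k_v\ge K_{j-1}$. Since $\delta\le1/4$, we also have $\log(s_j/\delta)\le2\log(K_{j-1}/\delta)$ for all $j\ge0$. Both claims now follow from Definition 2.

(iii) Let $U_j$ be the set of slots above some slot of $V_0\cup\dots\cup V_j$, and let $L_j$ be the set of slots below one. By (i), both lie in $D_j\subseteq D_J\subseteq V'$ and have size at most $s_j$. The sets $U_j$ are upward closed, and the sets $L_j$ are downward closed.

The set $V_0\cup\dots\cup V_J$ is disjoint from $D_J$, so it is an antichain by (i). Hence $U_J\cap L_J=\emptyset$. We obtain a chain of upward closed subsets of $V'$:
$$U_0\subseteq\dots\subseteq U_J\subseteq V'\setminus L_J\subseteq\dots\subseteq V'\setminus L_0\subseteq V'.$$
List $U_0$ and then the successive differences, each in an order consistent with the target. This is a linear extension in which every $U_j$ is a prefix and every $L_j$ is a suffix. ∎

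### A.5 Proof of Theorem 6

The numbers $s_j$ start at 4 and at least double at each step. Hence
$$\sum_{l\ge j}\frac1{s_l}\le\frac2{s_j},\qquad\sum_{j\ge0}\frac1{s_j}\le\frac12,\qquad\sum_{j\le J}s_j\le2s_J\le4m^{1/4}.$$
Replacing $\eta$ by $\delta$ changes the logarithms below only by constant factors. For $m<64$ the theorem follows from Lemma 4, so assume $m\ge64$.

We analyze GR for any guard routine with the following property.

**(G)** Its output always has size at most $6s_J$, and is a $5\alpha$-guard with probability at least $1-4\eta$.

The basic guard satisfies (G) by Fact A and a union bound. Reversing all outcomes preserves A1, A2 and A3, so the same guarantees apply to $E^-$ in the reversed instance.

**Proof of the correctness.** With probability at least $1-9\eta=1-\delta$, both guards and MR succeed. Assume that they do, and take $u>v$. The slots filled in Line 5 form an antichain, so there are three cases.

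Case 1: both slots are filled in Line 6. Then $\sigma(u)\succeq_{2\alpha}\sigma(v)$.

Case 2: $v\in V_j$ is filled in Line 5. By Lemma 5(iii), $\sigma(u)$ has position at most $s_j$ in the list returned by MR. At least $s_j$ items $g\in E^+\subseteq R$ satisfy $g\succeq_{5\alpha}\sigma(v)$, and one of them has position at least $s_j$. For that item, $\sigma(u)\succeq_{2\alpha}g\succeq_{5\alpha}\sigma(v)$. By (4), $\sigma(u)\succeq_\epsilon\sigma(v)$.

Case 3: $u$ is filled in Line 5. This is Case 2 in the reversed instance, using $E^-$.

**Proof of the sample complexity.** The choice of $J$ gives $K_J>m^{1/8}$. A slot outside all the $V_j$ lies in $D_J$ or has $k_v>K_J$. Therefore
$$|R|\le13s_J+f(m^{1/8}).$$
We have $f(m^{1/8})\log(m/\delta)\le8\Psi$ and $s_J\log(m/\delta)=O(m\log\delta^{-1})=O(\Psi)$. By Lemma 4, Line 6 costs $O(\epsilon^{-2}\Psi)$ for any routine satisfying (G).

By Fact A and Lemma 5(ii), each basic guard has expected cost
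$$O\Big(\alpha^{-2}\sum_j|V_j|\log(s_j^2/\eta)\Big)=O(\epsilon^{-2}\Phi).$$
Since $\Psi\le\Phi$, the theorem follows. ∎

### A.6 Proof of Theorem 7

Let $T$ be the worst-case expected cost over the model, assumed finite. Given $\rho$, define
$$\theta(y)=\epsilon y+6\epsilon\cdot\mathrm{zone}(y),\qquad W(y,y')=F(\theta(y)-\theta(y')).$$
The function $\theta$ is strictly increasing, with values in $[0,13\epsilon]\subseteq[0,1]$. Hence the algorithm handles $W$ at cost $T$.

Since $F'\ge1/6$ on $[-1,1]$, the kernel is $\rho$-separated. Since $F'\le1/3$, we may take $\gamma=5\epsilon\le1/4$ for every $\rho$. Lemma 12 gives $T=\Omega(\epsilon^{-2}\Psi)$. ∎

### A.7 Proof of Theorem 8

For $m<64$, Lemma 4 gives cost $O(\epsilon^{-2}\log\delta^{-1})=O(\epsilon^{-2}\Psi)$. For $m\ge64$, by Section A.5 it suffices to prove (G) for SG and to bound the expected cost of SG.

**Notations.** Since $2s_j^2\le8\sqrt m\le m$, we have $|X_j|\ge2s_j$. So Fact A applies to both calls in Line 1.

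Let $O_j$ be the set of items of $X$ that are strictly better than the $(s_j+1)$-th best item of $X_j$. The expected rank of that item in $X$ is $(s_j+1)(m+1)/(|X_j|+1)$. Writing $O=\bigcup_jO_j$, we get
$$\mathbb E|O_j|\le2s_j^2,\qquad\mathbb E|O|\le4s_J^2\le16\sqrt m.\tag{5}$$

Let $\mathcal E_j$ be the event that all calls in Lines 1 and 2 with index at least $j$ succeed. Then $\mathbb P(\mathcal E_j^c)\le6\eta/s_j$. On $\mathcal E_j$,
$$g\succeq_\alpha z_j\ \ (g\in G_j),\qquad z_j\succeq_\alpha i\ \ (i\in X\setminus O_j),\qquad z_j\succeq_{3\alpha}z_{\ell(j)}.\tag{6}$$
The first relation is Fact A. For the second, one of the $s_j+1$ best items of $X_j$ lies outside $G_j$. The anchor $z_j$ is $\succeq_\alpha$ that item, which is at least as good as every item outside $O_j$. The third follows from the rule in Line 2.

**Proof of the correctness.** The output has size at most $3\sum_js_j\le6s_J$.

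Condition on Lines 1 and 2. Since the batches are disjoint, the probability that some item of some $F_j\cap O_{\ell(j)}$ receives an inaccurate estimate is at most $\sum_l2\eta s_l^{-3}|O_l|$. By (5), the mean of this bound is at most $2\eta$. Also, $\mathcal E_0$ fails with probability at most $3\eta/2$, and Line 4 fails with probability at most $\eta/2$. With probability at least $1-4\eta$, none of these failures occurs. Assume so, and take an item $i\in F_j$ outside the output.

Case 1: $i$ is uncleared. Then the $s_j$ items of $G'_j$ all satisfy $g\succeq_\alpha i$.

Case 2: $i$ is cleared and $i\in O_{\ell(j)}$. Its estimates are accurate, so $z_j\succeq_{3\alpha}i$.

Case 3: $i$ is cleared and $i\notin O_{\ell(j)}$. By (6), $z_j\succeq_{3\alpha}z_{\ell(j)}\succeq_\alpha i$.

In Cases 2 and 3, (4) and (6) show that all $s_j$ items of $G_j$ satisfy $g\succeq_{5\alpha}i$. This proves (G).

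**Proof of the sample complexity under SST and STI.** Lines 1 and 2 have expected cost
$$O\Big(\alpha^{-2}\sum_j\frac m{s_j}\log\frac{s_j}\eta\Big)=O(\alpha^{-2}m\log\eta^{-1})=O(\epsilon^{-2}\Psi).$$
Charge the expected cost of each call in Line 4 equally to its input items. Since $\eta_j\ge\eta s_j^{-4}$, each item of $F_j$ is charged
$$O(\alpha^{-2}\log(s_j/\eta))\tag{7}$$
in Lines 3 and 4, whatever happened earlier. By Lemma 5(ii), the total is $O(\epsilon^{-2}\Phi)$.

**Proof of the sample complexity under A3.** Call $i\in F_j$ *ordinary* if $\mathcal E_j$ holds and $i\notin O$. This property is determined by Lines 1 and 2.

**Step 1** handles the other items. By (5) and (7), their expected total charge is
$$O\Big(\alpha^{-2}\sqrt m\log\frac m\eta+\alpha^{-2}\sum_j|V_j|\frac\eta{s_j}\log\frac{s_j}\eta\Big)=O(\alpha^{-2}m\log\eta^{-1}).$$

**Step 2** shows that ordinary items are cleared cheaply. Let $i\in F_j$ be ordinary. By (6), $p_{i,z_j}\le1/2+\alpha$, so an accurate second test clears $i$. Its expected charge in Line 4 is therefore $O(\eta_j\alpha^{-2}\log(s_j/\eta))$. This is $O(\alpha^{-2})$, because $\eta_j\le\eta2^{-j}$ and $\log s_j=O(2^j)$.

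Choose $t^*\ge1$, depending only on $\lambda$, such that $\lambda t-4\ge2(1+t)^{2/3}$ for all $t\ge t^*$. Suppose $t_j\ge t^*$, and let $l>j$ be the last leader. On $\mathcal E_j$, the anchors of the leaders from $\ell(j)$ to $l$ form a decreasing chain with $t_j$ gaps, each larger than $\alpha$. By A3,
$$p_{z_{\ell(j)},z_l}\ge1/2+\lambda t_j\alpha .$$
Put $a=\max\{0,\,1/2-p_{i,z_j}\}$. Since $\mathcal E_j\subseteq\mathcal E_l$, (6) gives
$$z_l\succeq_\alpha i\succeq_az_j\succeq_{3\alpha}z_{\ell(j)}.$$
By (4), $a\ge(\lambda t_j-4)\alpha\ge2(1+t_j)^{2/3}\alpha$. An accurate first test therefore clears $i$. The second test is then run with probability at most $\eta_j$, and has expected cost $O(\alpha^{-2})$.

If $t_j<t^*$, we pay for both tests, and $(1+t_j)^{-4/3}$ is bounded below in terms of $\lambda$. In either case, conditionally on Lines 1 and 2, the expected charge of $i$ is
$$O_\lambda\big(\alpha^{-2}\,[\,1+(1+t_j)^{-4/3}\log\eta_j^{-1}\,]\big).$$

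**Step 3** sums these charges, using $\log\eta_j^{-1}\le j+3\log(s_{\ell(j)}/\eta)$. Lemma 5(ii) gives $|V_j|=O(2^{-j}\Psi)$, so $\sum_j(1+j)|V_j|=O(\Psi)$.

For the remaining term, group the levels by their leader. We have $t_j=t_{\ell(j)}$, and distinct leaders $l$ have distinct values $t_l$. Lemma 5(ii) thus gives, for every outcome of Lines 1 and 2,
$$\sum_{\text{leaders }l}(1+t_l)^{-4/3}\Big(\sum_{j\ge l}|V_j|\Big)\log\frac{s_l}\eta\le O(\Psi)\sum_{t\ge0}(1+t)^{-4/3}=O(\Psi).$$
The expected cost of SG is therefore $O_\lambda(\epsilon^{-2}\Psi)$. ∎

### A.8 Proof of Proposition 9

By the definition of $\Psi$,
$$\sum_v\log k_v=\int_0^{\log m}f(e^t)\,dt\le\int_0^{\log m}\frac{\Psi\,dt}{t+\log\delta^{-1}}=\Psi\log\Big(1+\frac{\log m}{\log\delta^{-1}}\Big).$$
Adding $m\log\delta^{-1}\le\Psi$ proves the first claim.

For the second, fix $h\ge1$ and let $M=K_h^2$. For each $j=1,\dots,h$, create $K_j$ teams, each with a captain above $M/(2^jK_j)$ other members. There are at most $2\sqrt M$ captains, so $M/2\le m\le2M$ and $h=\Theta(\log\log m)$.

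The rival of every other member must be its captain. Hence the $M2^{-j}$ non-captains of type $j$ have $k_v=2^jK_j\,m/M$, and $\log k_v=\Theta(2^j)$. Each type contributes $\Theta(M)$ to $\Phi$, and the captains contribute $O(\sqrt M\log M)$. Thus $\Phi=\Theta(m\log\log m)$.

The same counts give $f(k)=O(M/\log(4k)+\sqrt M)$ for $1\le k\le m$. With $\delta=1/4$, it follows that $\Psi=\Theta(m)$. ∎
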